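\documentclass[12pt,a4paper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Periodic Orbits in Nonconvex Billiard Tables:\\
\textit{Two or Infinitely Many for Piecewise Analytic $C^1$ Boundaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fagnano's minimal triangle of 1775 is a periodic billiard trajectory, and Birkhoff showed that a smooth strictly convex table has infinitely many such trajectories. This paper treats planar tables of arbitrary shape whose boundary is $C^1$ and piecewise real-analytic. We prove that every such table has either infinitely many periodic trajectories or exactly two. (Trajectories that glide along the boundary are counted; there are only finitely many of them.) The second alternative requires a simply connected table in which both trajectories hit the boundary at right angles. Hence, in this class, one billiard triangle forces infinitely many periodic trajectories, and so does one hole in the table. No convexity, genericity or nondegeneracy is assumed.
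\end{abstract}

\section{Introduction}

The shortest triangle inscribed in an acute triangle makes equal angles with the side at each of its vertices. Thus the solution of \textit{Fagnano's problem} is a closed path of a billiard ball. In the twentieth century Birkhoff turned this link between extremal perimeter and the law of reflection into a general method, which yields infinitely many closed paths in any smooth strictly convex table.

Nath and Choudhary \cite{NC} recently solved Fagnano's problem in a quadrangle with one reflex angle and three acute angles. When the corners are rounded slightly, their triangle gives a closed billiard path in a \textit{nonconvex} table (Remark~\ref{dart}). It is natural to ask whether such a triangle is again one of infinitely many closed paths.

We show that it is, in every table whose boundary is $C^1$ and piecewise analytic. More generally, such a table has infinitely many closed paths unless it is simply connected and has exactly two, of a very special kind. We do not decide whether this exception ever occurs.

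\section{The Classical Problem of Periodic Orbits}

The classical result is the following \cite{Bir}.

\begin{theorem}[\textbf{Birkhoff}]\label{birkhoff}
A smooth strictly convex planar table has infinitely many periodic billiard trajectories.
\end{theorem}

One proof maximizes the perimeter of inscribed polygons. Another applies the Poincar\'e--Birkhoff theorem to the map sending each bounce to the next. Both fail without convexity, since the extremal polygon may leave the table and the map is discontinuous.

\subsection{Modern Developments}

Benci and Giannoni \cite{BG} proved that every smooth planar table has a periodic trajectory with two or three reflections. Irie \cite{Irie} bounded its length by the inradius and found short trajectories perpendicular to the boundary. The closest multiplicity result is due to Witt \cite{Witt}. He considers a smooth simply connected table with two intersecting two-bounce orbits that are free of tangencies. Under a condition on their lengths and end curvatures, he obtains infinitely many periodic trajectories, with quadratic growth. Our theorem needs piecewise analyticity and gives no growth rate, but it assumes no given orbits and allows holes.

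Dichotomies of the form ``two or infinitely many'' go back to Franks \cite{Franks} and to Hofer, Wysocki and Zehnder \cite{HWZ}. See \cite{CGHHL} for Reeb flows on the three-sphere, and \cite{FK,Kang} for reversible versions. A billiard flow is a limit of smooth flows, but these results do not pass to the limit: orbits may merge, or their periods may tend to infinity.

\subsection{From Convex to Nonconvex Tables}

We look for one periodic trajectory that all others must cross, and study the return map to it. This is Birkhoff's method for closed geodesics, and as in Bangert's work \cite{Ban} the obstruction is a narrow neck. Most of the proof shows that a neck forces infinitely many periodic trajectories. The idea of cutting along necks to obtain a core is borrowed from Song's work on minimal hypersurfaces \cite{Song}. For smooth Hamiltonian systems, transit through necks and the periodic orbits near them are studied in \cite{Con,dPS}.

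\medskip
\textbf{Notation.}
\begin{itemize}
\item A \emph{table} is a bounded connected open set $\Omega\subset\mathbb R^2$ whose boundary consists of finitely many disjoint regular $C^1$ simple closed curves, each made of finitely many arcs that are real-analytic up to and including their ends. Analytic domains and polygons with corners rounded by circular arcs are examples. The inner normal is $\nu$, and the curvature $\kappa$ is positive where the table is convex.
\item A \emph{state} is a point of $\overline\Omega$ with a unit velocity. At the boundary, a velocity is identified with its mirror image. The states form a compact space $M$.
\item A \emph{trajectory} has unit speed, is straight in $\Omega$, and reflects when it hits the boundary transversally. At a tangential contact it follows the boundary as long as $\kappa\geq0$ just ahead, and otherwise continues along the tangent. Trajectories are counted up to shift and reversal of time.
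\item A trajectory \emph{glides} if it follows an arc of the boundary. Only finitely many do, since there are finitely many maximal arcs with $\kappa\ge0$.
\item A \emph{perpendicular orbit} is a trajectory with perpendicular bounces at two different times. It is periodic and runs back and forth between two \emph{ends}. A \emph{chord} always means a perpendicular orbit consisting of one segment. It may touch the boundary between its ends.
\end{itemize}

\section{The Nonconvex Problem}\label{problem}

We consider the following question.

\begin{quote}
Suppose that a table has only finitely many periodic trajectories. How many can there be, and of what kind? In particular, can one of them be a triangle?
\end{quote}

We answer it under the weaker assumption that the perpendicular orbits are finite in number.

\section{Solution of the Nonconvex Problem}

\begin{theorem}\label{main}
Let $\Omega$ be a planar table with $C^1$, piecewise real-analytic boundary. Exactly one of the following holds.

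(A) There are infinitely many perpendicular orbits, and hence infinitely many periodic trajectories that do not glide.

(B) The table is simply connected and has exactly two periodic trajectories, gliding ones included. Both are perpendicular orbits, and they have exactly one common point.
\end{theorem}

\begin{corollary}\label{cor}
Such a table has infinitely many periodic trajectories in each of the following situations:
\begin{enumerate}
\item[(i)] it is not simply connected;
\item[(ii)] it has a periodic trajectory with an odd number of reflections, for instance a billiard triangle;
\item[(iii)] it has three periodic trajectories, or two disjoint ones;
\item[(iv)] its boundary is real-analytic and it has no chord.
\end{enumerate}
\end{corollary}

Indeed, (i)--(iii) exclude (B), since a perpendicular orbit has an even number of reflections per period. In (iv), the trajectory with at most three reflections given by \cite{BG,Irie} is a triangle.

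\medskip
The proof of Theorem~\ref{main} uses two published results.

\begin{theorem}[\textbf{Irie} {\cite[Theorem 1.4]{Irie}}]\label{irie}
A compact Riemannian disc with smooth boundary and inradius $\rho$ contains a billiard path of length at most $4\rho$ which is perpendicular to the boundary at both ends and has at most one reflection in between.
\end{theorem}

\begin{theorem}[\textbf{Kang} {\cite[Corollary 1.2]{Kang}}]\label{kang}
Let $I$ be the reflection of the open unit disc in a diameter, and let $f$ be an area-preserving homeomorphism of the disc with $IfI=f^{-1}$. Call a periodic point symmetric if its orbit is invariant under $I$. Then either $f$ has infinitely many symmetric periodic points, or it has one symmetric fixed point and no other periodic point.
\end{theorem}

We also need three basic facts. For smooth boundaries with no tangency of infinite order, the first goes back to Melrose and Sj\"ostrand \cite{MS}. We include a proof for our class of tables.

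\medskip
\textbf{Fact 1:} Every state lies on exactly one trajectory, which is defined for all time and has finitely many reflections in any bounded time. The resulting flow on $M$ is continuous and preserves the measure area\,$\times$\,angle. Almost every trajectory has no tangential or perpendicular contact with the boundary.

\begin{proof}
Call a unit speed Lipschitz curve $\gamma$ in $\overline\Omega$ a \emph{weak solution} if $\ddot\gamma=\nu(\gamma)\mu$ for a measure $\mu\ge0$ carried by the contact times. Trajectories are weak solutions. A weak solution is straight in $\Omega$ and obeys the mirror law at transversal contacts.

Suppose that it has a tangential contact at $t=0$. Use coordinates $(x,r)$, where $x$ is arclength along the analytic arc just ahead and $r$ is the distance to that arc. The metric is
\begin{equation}\label{fermi}
(1-\kappa(x) r)^2dx^2+dr^2 .
\end{equation}
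For small $t>0$ we have $x\sim t$ and $r=o(t)$. With $p=(1-\kappa r)^2\dot x$,
\[
\dot p=-\kappa' r(1-\kappa r)\dot x^2,\qquad
\ddot r\ge-\kappa(1-\kappa r)\dot x^2,\qquad
\dot r^2+\frac{p^2}{(1-\kappa r)^2}=1 .
\]
If $\kappa\equiv0$, then $p\equiv1$ and $r\equiv0$. Otherwise $\kappa=cx^m+\cdots$ with $c\neq0$ and $m\ge0$. If $c<0$, then $\ddot r>0$ and the curve leaves along the tangent. If $c>0$, put $e=1-p^2\ge\kappa r(2-\kappa r)$. The first equation gives $e=o(t^{m+1})$ and
\[
\dot e\le(1+o(1))\frac{|\kappa'|}{\kappa}\,e\le\frac{m+1}{t}\,e .
\]
Hence $e\equiv0$ and $r\equiv0$. So weak solutions follow our rule. By time reversal, their reflections cannot accumulate.

Differentiating $\dot\gamma\cdot V(\gamma)$, for a smooth field with $V\cdot\nu\ge1$ on the boundary, bounds $\mu$ uniformly on bounded intervals. Thus the velocity has a limit at every finite time, and trajectories continue forever. For Lipschitz fields $V$ tangent to the boundary, the functions $\dot\gamma\cdot V(\gamma)$ are uniformly Lipschitz in $t$, and together with the position they determine the state. So every sequence of trajectories has a subsequence converging locally uniformly in $M$ to a weak solution. Uniqueness now gives continuity.

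The states whose trajectories have a tangential contact, a perpendicular contact, or a contact at an end of an analytic arc form a null set, as one sees by considering the first such contact. Off this set, invariance of the measure is classical.
\end{proof}

Let $\Gamma$ be a piece of a trajectory consisting of finitely many segments. Suppose that a different trajectory $\gamma$ meets $\Gamma$ at a point $v$. If $v$ is an end of $\Gamma$, we require that $\Gamma$ be perpendicular to the boundary there. We give the meeting \emph{weight} $1$ if $v\in\Omega$ or $v$ is such an end, and weight $2$ otherwise. If $\Gamma$ passes through $v$ several times, the weights are added.

\medskip
\textbf{Fact 2:} Every trajectory sufficiently close to $\gamma$ meets $\Gamma$, at nearby times, with the same total weight.

\begin{proof}
For $v\in\Omega$ this is transversality. Let $v\in\partial\Omega$, and let $\theta$ and $\theta_0$ be the angles that $\gamma$ and $\Gamma$ make with the normal. They are distinct by Fact~1.

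If $\theta<\theta_0$, a nearby trajectory has one bounce near $v$. Either this bounce is on $\Gamma$, or each of the two segments issuing from it crosses $\Gamma$ once.

If $\theta>\theta_0$, take a segment of $\Gamma$ issuing from $v$ and an affine function vanishing on its line. This function is strictly monotone along nearby trajectories near $v$, so they cross the line exactly once. The crossing is on the segment, since the rest of the line is outside the table near $v$. There is one such segment at an end and there are two otherwise.
\end{proof}

We call a chord \emph{minimal} on one of its sides if the boundary does not touch it from that side between its ends, and no nearby segment joining the two boundary arcs on that side is shorter.

\medskip
\textbf{Fact 3:} Let $\sigma$ be a chord of length $l$, and fix a side from which the boundary does not touch it. Suppose that $\sigma$ is minimal on this side, or that trajectories arbitrarily close to $\sigma$ have four consecutive bounces on this side. Then $\kappa l<1$ at both ends, where $\kappa$ is taken from this side.

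\begin{proof}
Let $H(a,b)$ be the distance between the boundary points at arclength $a,b\ge0$ from the two ends. At the origin, $dH=0$, $H_{ab}=-1/l$, and $H_{aa},H_{bb}$ are the two values of $1/l-\kappa$. If $\sigma$ is minimal, the Hessian is nonnegative on the positive quadrant, which forces $H_{aa},H_{bb}>0$. For consecutive bounces at $a',b,a,b'>0$, the law of reflection at the middle two gives
\[
a+a'=(2lH_{bb}+o(1))\,b,\qquad b+b'=(2lH_{aa}+o(1))\,a .
\]
Both factors are positive and their product exceeds $1$, so again $H_{aa},H_{bb}>0$.
\end{proof}

From now on we assume that (A) fails:
\begin{equation}\tag{H}\label{H}
\text{there are only finitely many perpendicular orbits.}
\end{equation}

In the situation of Fact~3, call the two boundary arcs \emph{lower} and \emph{upper}. The coordinates \eqref{fermi} based on the lower arc are valid near $\sigma$. There the chosen side is $\{x\ge0,\ 0\le r\le w(x)\}$, with $w$ analytic and $w(0)=l$. Zeros of $w'$ give chords, so $w'$ has a constant nonzero sign for small $x>0$.

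Let $h(x,y)$ be the distance from the lower point with coordinate $x$ to the upper point with coordinate $y$. Since $h(y,y)=w(y)$, $h_x(y,y)=0$ and $h_{xx}>0$,
\begin{equation}\label{h}
h(x,y)=w(y)+q(x,y)(x-y)^2,\qquad q>0 .
\end{equation}
Thus $\sigma$ is minimal on this side exactly when $w'>0$ for small $x>0$.

The \emph{collar} of $\sigma$ is the region $0<x\le\varepsilon$, and a \emph{collar segment} joins its lower and upper arcs. We take $\varepsilon$ so small that our local formulas apply to collar segments and to the segments of a trajectory adjacent to them. Let $x_k$ be the coordinates of successive bounces, and put $d_k=x_{k+1}-x_k$. By \eqref{h}, the law of reflection reads
\begin{equation}\label{rec}
d_k\bigl(1+O(d_k)\bigr)=d_{k-1}\bigl(1+O(d_{k-1})\bigr)+g_k,
\end{equation}
where $g_k=0$ at a lower bounce and $g_k=w'(x_k)/q(x_k,x_k)$ at an upper one.

We next cut the table along chords. In a piece obtained in this way, the edges of the cuts are called \emph{necks}, and the remaining parts of the boundary are called \emph{walls}. Necks meet walls at right-angled \emph{corners}.

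\begin{lemma}\label{core}
By cutting $\overline\Omega$ along finitely many disjoint chords, possibly none, and keeping one piece, we obtain a disc $P$ with the following properties. Every neck is minimal on the side of $P$, and no other chord in $P$ is minimal on either side.
\end{lemma}

\begin{proof}
Start with $P=\overline\Omega$. While $P$ has several boundary components, take a shortest path joining wall points of different components. It meets no wall between its ends. If it met a neck, even at a corner, it would run along the whole neck, whose corners lie on one component; so it meets no neck. Hence it is a chord, minimal on both sides. Cutting along it reduces the number of boundary components, and we reach a disc.

Now, while some chord in $P$ other than a neck is minimal on one side, cut along it and keep that side. By \eqref{H} this process stops.
\end{proof}

We fix this disc $P$. A trajectory in $P$ is stopped when it \emph{hits} a neck, that is, meets it transversally; the corners count as part of the neck. If a trajectory hits a neck, so do all nearby ones. A trajectory that hits no neck is said to \emph{stay} in $P$. The necks themselves stay in $P$.

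A bounce near a neck is \emph{positive}, \emph{zero} or \emph{negative} according to the sign of its tangential velocity, measured away from the neck. Given a corner, let $\gamma_s$ be the trajectory that leaves the adjacent wall perpendicularly at the point with coordinate $s>0$. Let $J(s)$ be the number of consecutive collar segments with which $\gamma_s$ begins. Clearly $J(s)\to\infty$ as $s\to0$.

\begin{lemma}\label{neck}
The following hold at a neck, if $\varepsilon$ is small enough.

(a) The difference $x_{k+1}-x_{k-1}$ has the sign of the $k$-th bounce. After a zero or positive bounce, all bounces are positive and all $d_k\geq0$ until the trajectory leaves the collar, which it does.

(b) The function $J(s)$ is nonincreasing.
\end{lemma}

\begin{proof}
(a) Up to positive factors, the tangential velocity at the final point of a segment is the corresponding partial derivative of $h$, and at the initial point it is the negative of the corresponding derivative. The first statement follows from $h_{xy}<0$.

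By \eqref{h} and $w'>0$, a zero or positive lower bounce gives $d_k\ge0$, and such an upper bounce gives $d_k>0$. In both cases the next bounce is positive. If the $x_k$ stayed in the collar, they would converge to a positive zero of $w'$ by \eqref{rec}, which is impossible.

(b) It suffices to show that each bounce on the initial collar segments of $\gamma_s$ moves away from the neck as $s$ increases. This does not depend on the coordinates, so we may take the starting wall to be the lower one. Then $d_0=0$ and $d_k\ge0$. Write $w=l+cx^m+\cdots$ with $c>0$ and $m\ge2$.

We claim that the Hessian of $h$ is positive definite at these segments. By \eqref{h}, its value on a vector $(\xi,\zeta)$ is at least
\begin{equation}\label{hess}
\bigl(w''(y)-C(x-y)^2\bigr)\zeta^2+q\,(\xi-\zeta)^2 .
\end{equation}
This settles $m=2$. For $m\geq 3$, equation \eqref{rec} gives
\[
d_k-d_{k-1}\le C\bigl(x_k^{m-1}+d_{k-1}^2+d_k^2\bigr).
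\]
Multiply by $d_k+d_{k-1}$ and sum. With $D=\max_{k\le n}d_k$, we get
\[
D^2\le 2Cx_{n+1}\bigl(x_{n+1}^{m-1}+2D^2\bigr).
\]
Hence $d_n^2=O(x_{n+1}^m)$, and in particular $x_n\ge x_{n+1}/2$. So $(x-y)^2=O(y^m)$ in \eqref{hess}, whereas $w''(y)\ge cy^{m-2}$. The claim follows.

Let $F(x_0,\dots,x_n)$ be the total length of the first $n$ segments, and put $\xi_k=\partial x_k/\partial s$. Differentiating the equations $\partial F/\partial x_k=0$, $0\le k<n$, with respect to $s$ gives
\[
\sum_{j,k<n}F_{jk}\xi_j\xi_k=-F_{n-1,n}\,\xi_{n-1}\xi_n .
\]
The left side is positive, $F_{n-1,n}<0$ and $\xi_0=1$. By induction every $\xi_n$ is positive.
\end{proof}

Suppose that the trajectory of a state $z$ is not a neck but converges to one as $t\to+\infty$. Its late bounces are negative by Lemma~\ref{neck}(a). Give one very late bounce the number $0$. The trajectories of all states in a small neighbourhood $V$ of $z$ have a corresponding bounce. We say that $y\in V$ \emph{turns back} if it has a later bounce that is zero or positive before it hits the neck. A state that does not turn back remains in the collar until it hits the neck, or forever.

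\begin{lemma}\label{turn}
Let $E\subset V$ be a connected set containing $z$ and a state that turns back. For every large $j$, some state in $E$ turns back with a perpendicular bounce of number $j$. These bounce points lie alternately on the lower and upper arcs, and they approach the corners as $j\to\infty$.
\end{lemma}

\begin{proof}
Let $k(y)$ be the number of the first zero or positive bounce, with $k(y)=\infty$ if $y$ does not turn back. Negative bounces and hits of the neck persist under perturbation, so $\{k\le j\}$ is closed in $V$. Positive bounces also persist. Hence, by Lemma~\ref{neck}(a), at a frontier point of this set we have $k=j$ and the $j$-th bounce is zero.

For large $j$, the set $E$ meets both $\{k\le j\}$ and its complement, so it meets the frontier. The reversed trajectory from the perpendicular bounce is some $\gamma_s$ with $J(s)\ge j$. Therefore $s\to0$.
\end{proof}

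\begin{lemma}\label{tau}
The disc $P$ contains a perpendicular orbit $\tau$, disjoint from the necks, which is either a chord or a path of two noncollinear segments.
\end{lemma}

\begin{proof}
Theorem~\ref{irie} holds for flat discs with $C^1$, piecewise smooth boundary. To see this, approximate the boundary in $C^1$ by smooth curves of bounded curvature and pass to the limit. No segment collapses, because each is perpendicular to the boundary at one end. If the path retraces itself, we keep half of it. This proves the lemma when there are no necks.

Otherwise we replace each collar by a long horn. Extend $\kappa$ smoothly to $x<0$, with $\kappa l<1$ and with $\kappa=0$ for $x\le-1$. Choose smooth functions $w_k$ on $[-k,\varepsilon]$ such that
\[
w_k'>0,\qquad w_k=w\ \text{ on }[1/k,\varepsilon],\qquad \sup_{x\le1/k}\bigl(|w_k-l|+w_k'\bigr)\to0 .
\]
The horn is $\{0\le r\le w_k(x)\}$ with the flat metric \eqref{fermi}. Close it at $x=-k$ by a convex cap whose inner normals have positive $x$-component. The resulting discs have bounded inradius, so we obtain paths $\tau_k$ of bounded length. Since the lines $x=\mathrm{const}$ are geodesics, $\dot x$ has a constant sign along every segment in a horn.

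In the part $x\le-1$, reflections on the lower side preserve $\dot x$ and all others increase it. So this part contains no periodic trajectory, and $\tau_k$ avoids the caps for large $k$.

Fix $\delta>0$ much smaller than $\varepsilon$. If $\tau_k$ had an end with $x\le\delta$, its segments would be close to lines $x=\mathrm{const}$. Starting on the lower side, it would have $\dot x=0$ on the first segment and $\dot x>0$ on the second. Starting on the upper side, it would have $\dot x>0$ on both. But a perpendicular arrival requires $\dot x=0$ on the lower side and $\dot x<0$ on the upper. So there is no such end.

If $\tau_k$ were reflected at a point with $x\le1/k$, one of the two segments leaving that point would have $\dot x\le0$ or be almost along a line $x=\mathrm{const}$. For large $k$ it would end in $x\le\delta$, which we have excluded. Hence $\tau_k$ avoids $x\le1/k$, and we take $\tau=\tau_k$.
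\end{proof}

\begin{lemma}\label{cross}
(a) A trajectory that stays in $P$ for all $t\in\mathbb R$ and does not meet $\tau$ is a neck.

(b) A trajectory that stays in $P$ and does not meet $\tau$ for $t\ge0$ converges to a neck.
\end{lemma}

\begin{proof}
We first show that a trajectory $\gamma$ as in (b) does not accumulate in $M$ on a state of $\tau$. Suppose that it does. If $\tau$ has two segments, then $\gamma$ bounces close to their common point, and one of the segments issuing from that bounce meets $\tau$. So $\tau$ is a chord, and $\gamma$ runs along it on one side, from which no wall can touch it. Fact~3 applies, and $w'<0$ because $\tau$ is not minimal.

If a collar segment of $\gamma$ at $\tau$ had $d_k\le0$, then by \eqref{rec} all later $d_j$ would be nonpositive, and eventually negative. They would satisfy
\[
|d_{j+1}|\ge|d_j|(1-C|d_j|),\qquad \sum|d_j|<\infty,
\]
since $\gamma$ does not reach $\tau$. These two statements are incompatible. So every such segment has $d_k>0$. Going back in time from a segment very close to $\tau$, we find that $\gamma(0)$ is arbitrarily close to $\tau$, a contradiction.

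Let $K\subset P$ be the closure of the trajectory in case (a), and its limit set in case (b). This is a compact connected union of trajectories that stay in $P$. By Fact~2 and the above, $K$ is disjoint from $\tau$. We must show that $K$ is a neck.

Put $F=K\cup\tau$. The disjoint continua $K$ and $\tau$ each contain at least two points of the circle $\partial P$. Hence exactly two arcs of $\partial P\setminus F$ join $K$ to $\tau$, and their closures $A_1,A_2$ are disjoint. A cross-cut separating $K$ from $\tau$ joins these two arcs, so they lie in one component $U$ of $P\setminus F$. No other point of $\partial P$ lies in $U$, since a cross-cut from it to $A_1$ would disconnect $K$ or $\tau$.

Shortest paths in $P$ are unique and depend continuously on their ends, since $P$ is a CAT(0) space \cite{Bis,BH}. We claim that those with ends in $U$ lie in $U$. If not, by connectedness one of them is a limit of paths in $U$ and meets $F$, first at a point $v$ of a trajectory $\beta\subset F$.
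\begin{itemize}
\item If $v$ is interior to $P$, the path crosses $\beta$ transversally.
\item If $v$ is on a neck, the path lies in this neck, which is contained in $F$.
\item Otherwise the path is tangent to a wall at $v$. It arrives in the angle or cusp between the wall and a segment of $\beta$ issuing from $v$, so every nearby path meets that segment.
\end{itemize}
Each case is a contradiction, and the claim follows.

Let $\alpha$ be shortest among the paths from a wall point of $A_1$ to a wall point of $A_2$, corners included. It meets no such point between its ends. It is a limit of shortest paths in $U$, which can bend only at such points. So $\alpha$ is a segment.

If the wall continues within $A_i$ on both sides of an end of $\alpha$, then $\alpha$ is perpendicular there. If this happened at both ends, $\alpha$ would be a chord in $U$, minimal on both sides, contrary to Lemma~\ref{core}. So some end of $\alpha$ is a corner or an endpoint of $A_i$. From that point issues a neck or a trajectory of $F$, at an angle at most $\pi/2$ to the adjacent wall arc of $A_i$. As a limit of paths in $U$ starting on that arc, $\alpha$ lies in this angle. By minimality its own angle with the arc is at least $\pi/2$. Thus $\alpha$ is perpendicular at such an end too, and it is a chord which is a neck or lies in $F$.

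If $\alpha\subset F$, its ends are endpoints of $A_1$ and $A_2$. By the choice of these arcs, no wall touches $\alpha$ from their side, so $\alpha$ is minimal on that side. By Lemma~\ref{core}, $\alpha$ is therefore a neck in all cases. A neck is either contained in $K$ or disjoint from $F$. Since $\alpha$ joins $A_1$ to $A_2$, it lies in $K$ and contains all of $K\cap\partial P$. Every trajectory in $K$ meets $\partial P$, so $K=\alpha$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{main}]
We assume \eqref{H} and derive (B). There are two cases, and we show that the first is impossible.

\medskip\noindent
\textbf{Case 1.} Suppose that $P$ has a neck.

By Fact~1 and finiteness of the invariant measure, almost every trajectory entering $P$ through a neck hits a neck again. For each neck choose one such path, with no tangential contacts and with ends away from the corners. Let $\Gamma$ be the union of these paths. Shrink $\varepsilon$ so that the collars are disjoint from each other, from $\tau$ and from the bounce points of $\Gamma$. We may also assume that all collar segments at a neck $\sigma$ meet $\Gamma$ with the same weight $e_\sigma\ge1$.

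A \emph{turning segment} is a collar segment that begins with a negative or zero bounce and ends with a zero or positive one. Its reverse is also a turning segment. There is $\varepsilon_1\in(0,\varepsilon)$ with the following property.
\begin{quote}
$(*)$ A trajectory that begins with a turning segment having both coordinates at most $\varepsilon_1$, and then stays in $P$ forever, meets $\tau$.
\end{quote}
Otherwise take counterexamples whose turning segments tend to a neck. They leave the collar after longer and longer times. A limit of their states at those times contradicts Lemma~\ref{cross}(a).

Let $M_P$ be the connected set of states over points of $P$ not on a neck. For $z\in M_P$, let $N(z)$ be the total weight with which its trajectory in $P$, followed in both directions, meets $\tau$. On $\tau$ itself put $N=\infty$. The function $N$ is invariant under the flow and under reversal. By Lemma~\ref{cross}(b), $N(z)$ is finite exactly when, in each direction, the trajectory hits a neck or converges to one.

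The function $N$ is lower semicontinuous. Away from the states of $\tau$ this follows from Fact~2. Suppose that states with $N\le n$ tend to a state of $\tau$. They leave a fixed small neighbourhood of this orbit in $M$ at times tending to infinity. A limit of their exit states has $N\le n$, although its past stays in the closure of that neighbourhood. This is impossible.

\medskip\noindent
\textbf{Step 1.} \emph{$N$ is constant on the perpendicular states along each wall.}

If such a state hits a neck, $N$ is constant near it by Fact~2. Suppose that it converges to a neck. Then no nearby perpendicular state turns back, since otherwise Lemma~\ref{turn}, applied to an arc of perpendicular states, gives infinitely many perpendicular orbits. So $N$ is again locally constant along the wall. Thus each set $\{N\le n\}$ is open and closed in the wall, which proves the statement.

Call a wall \emph{infinite} if the constant is $\infty$. Its perpendicular trajectories stay in $P$ and meet $\tau$ infinitely often.

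Given a corner, let $z_s$ be the state of $\gamma_s$ at the midpoint of its $J(s)$-th segment. Let $Z$ be the set of limit points of $z_s$ as $s\to0$. These states belong to $M_P$, and their pasts stay in the collar and converge to the neck.

\medskip\noindent
\textbf{Step 2.} \emph{If the wall at this corner is infinite, then $N=\infty$ on $Z$.}

Let $\sigma$ be the neck. By \eqref{H} there is a small $\delta>0$ such that $\gamma_s$ has no second perpendicular bounce for $0<s\le\delta$. Suppose that $N$ takes a finite value on $Z$. Let $n$ be the least one, attained at $z=\lim z_{s_i}$.

The trajectories $\gamma_{s_i}$ hit no neck, so neither does that of $z$. Hence it converges to a neck $\sigma'$. For large $i$, the trajectory $\gamma_{s_i}$ follows it into the collar of $\sigma'$ and must turn back. It therefore has a turning segment close to $\sigma'$, preceded by $j_i$ collar segments of this visit, where $j_i\to\infty$. Up to this turning segment, $\gamma_{s_i}$ meets
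\begin{equation}\label{weights}
\tau\ \text{ with weight } n,\qquad \Gamma\ \text{ with weight at least } e_\sigma J(s_i)+j_i .
\end{equation}

Now increase $s$ from $s_i$ and follow this segment of $\gamma_s$ continuously. It remains a turning segment, because neither of its bounces can become zero. Both weights remain constant by Fact~2. We can continue until $s=\delta$ or one coordinate of the segment reaches $\varepsilon_1$. Indeed, at any limiting value of $s$ the trajectory meets $\tau$ infinitely often, so the segment is reached in bounded time. Moreover the trajectory hits no neck, so the coordinates stay positive. Let $s_i'$ be the final value.

By Lemma~\ref{neck}(b), $J(s_i')\le J(s_i)$. Let $\Pi_i$ be the part of $\gamma_{s_i'}$ between its first $J(s_i')$ segments and the turning segment. By \eqref{weights}, $\Pi_i$ meets $\tau$ with weight $n$ and $\Gamma$ with weight at least $j_i$. The trajectories that stay in $P$ for all time form a compact set containing no path of $\Gamma$, so they meet $\Gamma$ with bounded weight per unit time. Hence the length of $\Pi_i$ tends to infinity.

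It follows that $s_i'\to0$, since for a positive limit $s$ the trajectory $\gamma_s$ would meet $\tau$ with weight at most $n$. Passing to a subsequence, $z_{s_i'}$ tends to some $z'\in Z$ with $N(z')\le n$. By the choice of $n$ we have $N(z')=n$. So all meetings of $\Pi_i$ with $\tau$ occur within a bounded time of its beginning.

Finally, pass to a limit of the turning segments at the end of $\Pi_i$. We obtain a turning segment whose larger coordinate is $\varepsilon_1$. Followed backwards, its trajectory stays in $P$ forever and never meets $\tau$. This contradicts $(*)$.

\medskip\noindent
\textbf{Step 3.} \emph{Every wall is infinite.}

Call $z\in M_P$ \emph{marginal} for a neck $\sigma$ if its trajectory converges to $\sigma$ and states arbitrarily close to $z$ turn back. Choose either corner of $\sigma$, and apply Lemma~\ref{turn} to small connected neighbourhoods of $z$. It shows that the reversed trajectory of $z$ is a limit of trajectories $\gamma_s$, with $s\to0$, on their first way out of the collar. So it passes through the set $Z$ of that corner. By Step~2,
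\begin{equation}\label{marg}
N(z)=\infty\quad\text{if $z$ is marginal for a neck adjacent to an infinite wall.}
\end{equation}

Suppose that the wall at one corner of $\sigma$ is infinite. The reverse of any state in the set $Z$ of the other corner is marginal, so it has $N=\infty$. By lower semicontinuity and Step~1, the wall at the other corner is infinite too. A wall containing an end of $\tau$ is infinite. Going around $\partial P$, we see that all walls are.

\medskip\noindent
\textbf{Step 4.} \emph{The contradiction.}

Let $N(z)<\infty$. By \eqref{marg} and Step~3, neither $z$ nor its reverse is marginal. So in each direction the trajectory either hits a neck, or converges to one while no nearby state turns back. Hence $N$ is constant near $z$, and each set $\{N\le n\}$ is open and closed in $M_P$. For large $n$ it contains the states along $\Gamma$, but it never contains those of $\tau$. This is impossible, since $M_P$ is connected.

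\medskip\noindent
\textbf{Case 2.} Suppose that $P$ has no neck.

Then $P=\overline\Omega$, so the table is simply connected. By Lemma~\ref{cross}(b), every trajectory other than $\tau$ meets $\tau$ infinitely often in both directions of time.

Orient $\tau$ so that, if it has two segments, the angle between them is on its left. A meeting of weight $1$ is a passage from one side of $\tau$ to the other. We regard a meeting of weight $2$ as two passages, there and back, at the same instant. Passages alternate in direction, and by Fact~2 they depend continuously on the trajectory.

Let $\Sigma\subset M$ be the set of states at which a passage from right to left occurs. For $z\in\Sigma$, let $f(z)$ be the state at the next such passage, and let $R(z)$ be the reverse of the state at the intermediate passage. Then $f$ and $R$ are homeomorphisms of $\Sigma$, and
\[
R^2=\mathrm{id},\qquad RfR=f^{-1}.
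\]

We claim that $\Sigma$ is an open disc. The vectors pointing to the left along one segment of $\tau$ form a rectangle $[0,L]\times(0,\pi)$, with coordinates $(u,\phi)$. At an end of $\tau$, the mirror identification folds the corresponding edge onto itself about its midpoint. If $\tau$ is a chord, there are no other identifications, and the claim is clear.

If $\tau$ has two segments, consider the edges of the two rectangles over their common point. From each edge remove the vector along the other segment, which is a state of $\tau$. Two open intervals remain. One consists of the vectors between the segments, and it is glued to its counterpart in the other rectangle. The other is folded onto itself about the tangent to the boundary. Gluing two discs along an open boundary interval, and folding each remaining open boundary interval, produces an open disc. This proves the claim.

The flux of the invariant measure through $\Sigma$ is $\sin\phi\,d\phi\,du$. It is finite, has no atoms, is positive on open sets, and is preserved by $f$ and $R$. A point is fixed by $R$ exactly when its trajectory has a perpendicular bounce halfway to the next passage. The left side of $\tau$ contains an arc of the boundary, so the fixed set is infinite. By Fact~1 it has measure zero.

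By the theorem of Brouwer and Ker\'ekj\'art\'o \cite{CK}, an involution of the open disc is conjugate to the identity, a half-turn or a reflection. So we may take $R$ to be the reflection $I$. By the Oxtoby--Ulam theorem \cite{OU}, a homeomorphism of a closed half-disc, fixing its boundary, takes our measure to a multiple of area. Extending it by symmetry, we may assume that $f$ preserves area. Theorem~\ref{kang} now applies.

A symmetric periodic point of $f$ gives a periodic trajectory with $\gamma(t_0-t)=\gamma(t)$ for some $t_0$. It has a perpendicular bounce at time $t_0/2$, so it is a perpendicular orbit. By \eqref{H}, $f$ therefore has one symmetric fixed point and no other periodic point. Thus there is exactly one periodic trajectory besides $\tau$, and it is a perpendicular orbit. In a full period it meets $\tau$ with weight $2$. This is either one meeting, or two meetings that are reverses of each other, so there is exactly one common point. This is (B).
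\end{proof}

Thus, among tables with $C^1$, piecewise analytic boundary, the only finite number of periodic trajectories left possible is two, and a triangle is never one of finitely many. This answers the question of Section~\ref{problem}.

\begin{remark}\label{dart}
Let $ABCD$ be the quadrangle of \cite{NC}, with reflex angle at $C$ and the other angles acute. Round its corners by small circular arcs, and let $C'$ be the point of the rounded notch $BCD$ nearest to $A$. The tangent at $C'$ cuts an acute triangle from the angle at $A$. Its orthic triangle has a vertex at $C'$ and is close to the minimal triangle of \cite{NC}. It lies in the table and obeys the law of reflection, so Corollary~\ref{cor}(ii) applies.
\end{remark}

\begin{remark}
We do not know a table for which (B) holds, and Theorem~\ref{birkhoff} excludes it for smooth strictly convex tables. Its analogue for a smooth potential does occur. A planar harmonic oscillator with incommensurable frequencies has exactly two periodic orbits at each positive energy. Both run back and forth, and they cross once.
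\end{remark}

\end{document}
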